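# Finite-Dimensional Obstructions to Robust Duality in Gâteaux Differentiability Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Jeyakumar and Li characterized robust duality for all solvable linear perturbations of a parametric convex program. Their condition is an equality, at every feasible point, between the subdifferential of the robust objective and a set of multiplier subgradients. We show that, once the multiplier mapping is closed, the equality has to be verified only where the subdifferential is finite-dimensional, and that even there it may be assumed on the relative boundary. The same test replaces convexity in the known closed-and-convex characterization of duality for all perturbations, solvable or not.

We assume that the robust objective is lower semicontinuous and that its domain has interior points in a closed affine subspace of finite codimension. We also assume that the decision space is a Gâteaux differentiability space, for instance a separable or reflexive Banach space. In every other Banach space the test fails for some problem. As an application, we characterize robust duality for strictly feasible best approximation problems with weakly compact, possibly nonconvex, uncertainty sets.

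**Keywords.** Parametric convex optimization, robust duality, subdifferential condition, extreme points, Gâteaux differentiability spaces, best approximation.

## 1 Introduction

Let $X$ and $Y$ be Hausdorff locally convex spaces, $S\subseteq X$ a nonempty convex set, $C\subseteq Y$ a nonempty convex cone with dual cone $C^*$, and $f:X\to\mathbb R\cup\{+\infty\}$ a proper convex function. Each scenario $u$ in a nonempty set $\mathcal U$ comes with a $C$-convex map $g_u:X\to Y$ and the problem

$$(P_u)\qquad \inf\{f(x):x\in S,\ g_u(x)\in-C\}.$$

Let $A:=\{x\in S:g_u(x)\in-C\ \ \forall u\in\mathcal U\}$ be the robust feasible set. We call $p:=f+\delta_A$ the *robust objective* and assume throughout that $\operatorname{dom}p\ne\emptyset$. For $v\in X^*$, the perturbed robust counterpart and its optimistic dual are

$$(RP_v)\qquad \inf_{x\in A}\{f(x)-\langle v,x\rangle\},$$

$$(ODP_v)\qquad \sup_{(u,y^*)\in\mathcal U\times C^*}\ \inf_{x\in S}\{f(x)-\langle v,x\rangle+(y^*g_u)(x)\},$$

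where $y^*g_u:=\langle y^*,g_u(\cdot)\rangle$. We say that *robust duality holds at $v$* if the two values agree and the supremum is attained. Relations of this kind were studied in [2, 10].

Define the *multiplier mapping* by

$$M(x):=\bigcup_{\substack{u\in\mathcal U,\ y^*\in C^*\\ (y^*g_u)(x)=0}}\partial(f+y^*g_u+\delta_S)(x)\qquad(x\in\operatorname{dom}p),$$

and $M(x):=\emptyset$ elsewhere. Extending the uncertainty-free case [4], Boţ, Jeyakumar and Li [5, Theorems 2 and 3] proved that robust duality holds at every $v$ for which $(RP_v)$ has a minimizer if and only if

$$(RBSC)\qquad M(x)=\partial p(x)\quad\text{for all }x\in X.$$

Later work went in two directions. Dinh, Goberna, López and Volle [7] treated general families of perturbation functions, and characterized duality without primal attainment by identities for $\varepsilon$-subdifferentials. For closed convex data, robust duality at every $v$ is also known to be equivalent to the set

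$$\mathcal K:=\bigcup_{u\in\mathcal U}\mathcal K_u,\qquad \mathcal K_u:=\bigcup_{y^*\in C^*}\operatorname{epi}(f+y^*g_u+\delta_S)^*,$$

being weak\*-closed and convex; see [9], and [8, Theorem 2.1] for linear objectives. Closedness follows from compactness and a Slater condition. Convexity is the difficult part, and it is obtained from concavity-type assumptions in $u$ [8, Proposition 2.2]. All these characterizations ask for a full subdifferential identity or for full convexity.

A small example shows what can go wrong. Take $X=S=\mathbb R^2$, $f=0$ and the two scenarios $\pm s-t\le0$. The set $\partial p(0)$ is a plane sector, and $M(0)$ consists of its two bounding rays. Robust duality holds on the boundary of the sector and fails inside. We call $x$ a **hole** if $\partial p(x)$ is finite-dimensional and

$$\operatorname{rbd}\partial p(x)\subseteq M(x)\ne\partial p(x),$$

where rbd denotes the relative boundary.

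Our aim is to prove that holes and lack of closedness are the only obstructions to robust duality. Suppose that $X$ is a Gâteaux differentiability space and that $p$ satisfies hypothesis (H) of Section 3. The latter holds if $p$ is lower semicontinuous and either $\dim X<\infty$ or $\operatorname{int}\operatorname{dom}p\ne\emptyset$. Theorem 5 then states:

- $(RBSC)$ holds if and only if $M$ is closed and there is no hole.
- Robust duality holds at every $v$ if and only if $\mathcal K$ is weak\*-closed and there is no hole.

Thus, beyond closedness, nothing has to be checked where $\partial p(x)$ is infinite-dimensional. If there are $N$ scenarios, each $\mathcal K_u$ is weak\*-closed and $\operatorname{int}\operatorname{dom}p\neq\emptyset$, only dimensions up to $N$ matter (Corollary 7). Our setting is narrower than the locally convex one of [5], and this cannot be avoided: among Banach spaces, the theorem holds exactly in the Gâteaux differentiability spaces (Theorem 8).

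The closest geometric result is Asplund's theorem [1] that a $k$-extreme point of a convex body in $\mathbb R^n$ is a limit of $k$-exposed points. By induction on $k$, it gives the analogue of our criterion for closed subsets of such a body. Our argument applies in infinite dimensions and to unbounded subdifferentials. Convexity criteria of a topological kind appear in [11, 12]. The standard maximality criterion for monotone operators [13, Lemma 7.7] assumes convex values, which is what we want to avoid assuming.

Section 2 collects the tools. Section 3 proves the criterion and examines its hypotheses. Section 4 treats best approximation.

## 2 Preliminaries: Conjugate Analysis and Extreme Subgradients

From now on $X$ is a Banach space with closed unit ball $B_X$, and $L^\perp\subseteq X^*$ is the annihilator of a subspace $L\subseteq X$. We write $N_D(x)$ for the normal cone of a convex set $D$ at $x$.

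A mapping $T:X\rightrightarrows X^*$ is called *closed* if $v\in T(x)$ whenever $x_i\to x$ in norm and $v_i\in T(x_i)$ is a bounded net converging weak\* to $v$. The subdifferential of a proper lower semicontinuous convex function is closed. Such a function is continuous and subdifferentiable on the interior of its domain.

The space $X$ is a *Gâteaux differentiability space* (GDS) if every continuous convex function on an open convex subset of $X$ is Gâteaux differentiable on a dense subset of that set. Separable spaces and reflexive spaces are GDS, while $\ell^\infty$ is not. By a theorem of Fabian, $X\times\mathbb R$ is a GDS whenever $X$ is. See [13], especially Section 6, for these facts.

We also use Choquet's lemma [6, Proposition 25.13]: if $v$ is an extreme point of a weak\*-compact convex set $\Phi$, then the slices $\{w\in\Phi:\langle w,h\rangle>\alpha\}$ that contain $v$, with $h\in X$ and $\alpha\in\mathbb R$, form a base of weak\* neighbourhoods of $v$ in $\Phi$.

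**Proposition 1**

(a) *One has $\mathcal K+(\{0\}\times\mathbb R_+)=\mathcal K\subseteq\operatorname{epi}p^*$. Robust duality holds at $v$ if and only if $p^*(v)=+\infty$ or $(v,p^*(v))\in\mathcal K$.*

(b) *For $x\in\operatorname{dom}p$,*
$$M(x)=\{v:(v,\langle v,x\rangle-p(x))\in\mathcal K\}\subseteq\partial p(x).$$

(c) *If $p$ is lower semicontinuous and $\mathcal K$ is weak\*-closed, then $M$ is closed.*

**Proof.** (a) For $y^*\in C^*$ we have $f+y^*g_u+\delta_S\le p$. The primal value is $-p^*(v)$, and the dual objective is $-(f+y^*g_u+\delta_S)^*(v)$. The assertions follow.

(b) The pair $(v,\langle v,x\rangle-p(x))$ lies in $\mathcal K$ exactly when, for some $u\in\mathcal U$ and $y^*\in C^*$,

$$f(z)+(y^*g_u)(z)\ge f(x)+\langle v,z-x\rangle\qquad\forall z\in S.\tag{1}$$

Taking $z=x$ forces $(y^*g_u)(x)=0$, so this is the condition $v\in M(x)$. The inclusion follows from (a).

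(c) Take nets as in the definition of closedness. Then $v\in\partial p(x)$, and

$$\limsup_i\,(\langle v_i,x_i\rangle-p(x_i))\le\langle v,x\rangle-p(x)=:r.$$

For each $\varepsilon>0$ we have $(v_i,r+\varepsilon)\in\mathcal K$ eventually. Hence $(v,r)\in\mathcal K$, and (b) applies. ■

For a convex set $\Phi\subseteq X^*$ and $w\in\Phi$, consider the linear space

$$E(w,\Phi):=\{e\in X^*:w\pm\varepsilon e\in\Phi\text{ for some }\varepsilon>0\}.$$

Its dimension is the *rank* of $w$ in $\Phi$. If $\Phi$ has finite dimension $k$, the points of $\Phi$ on its relative boundary have rank less than $k$.

**Lemma 2** *Let $L\subseteq X$ be a subspace of finite dimension $k$, and put $E:=E(w,\Phi)$.*

(a) *The point $w$ is extreme in $\Phi\cap(w+L^\perp)$ if and only if $E\cap L^\perp=\{0\}$. In that case $\dim E\le k$.*

(b) *If $\Phi\cap(w+L^\perp)=\{w\}$ and $\dim E\ge k$, then $\dim\Phi=k$.*

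**Proof.** Part (a) is immediate from the definitions. In (b), restriction to $L$ is injective on $E$, so it is a bijection from $E$ onto $L^*$. Given $w'\in\Phi$, choose $e\in E$ with $e+w'-w\in L^\perp$, and $\varepsilon>0$ with $w+\varepsilon e\in\Phi$. The point

$$\frac{(w+\varepsilon e)+\varepsilon w'}{1+\varepsilon}=w+\frac{\varepsilon}{1+\varepsilon}(e+w'-w)$$

lies in $\Phi\cap(w+L^\perp)$, so $w'=w-e$. Thus the affine hull of $\Phi$ is $w+E$. ■

The last tool is a variant of the reconstruction theorems of Rockafellar [14, Theorem 25.6] and of Borwein and Yao [3, Corollary 4.10]. The directional argument in its proof follows [3, Proposition 4.2].

**Lemma 3** *Let $\varphi$ be proper, convex and lower semicontinuous, and let $D$ be a dense subset of $\operatorname{int}\operatorname{dom}\varphi\ne\emptyset$. If $v$ is an extreme point of $\partial\varphi(x)$, then there are a net $a_i\to x$ in $D$ and a bounded net $w_i\in\partial\varphi(a_i)$ converging weak\* to $v$.*

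**Proof.** Choose $b,c$ and $\delta>0$ with $\varphi\le c$ on $b+\delta B_X$. For $w\in\partial\varphi(a)$, the subgradient inequality gives

$$\delta\|w\|\le c-\varphi(a)+\langle w,a-b\rangle.\tag{2}$$

Since $\varphi(a)\ge\varphi(x)+\langle v,a-x\rangle$, it follows that

$$(\delta-\|a-x\|)\|w\|\le c-\varphi(x)-\langle v,a-x\rangle+\langle w,x-b\rangle.\tag{3}$$

So any net in the graph of $\partial\varphi$ that converges to $(x,v)$ in the norm $\times$ weak\* topology is eventually bounded. It therefore suffices to find, for each weak\*-open set $V\ni v$, points $a\in D$ arbitrarily close to $x$ with $\partial\varphi(a)\cap V\ne\emptyset$.

Put $R:=\langle v,x-b\rangle+1$, and shrink $V$ so that $\langle w,x-b\rangle<R$ on $V$. By (3), the set $\Phi':=\{w\in\partial\varphi(x):\langle w,x-b\rangle\le R\}$ is weak\*-compact. Choquet's lemma provides $h$ and $\alpha$ with

$$v\in\{w\in\Phi':\langle w,h\rangle>\alpha\}\subseteq V.$$

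The convex set $\Sigma:=\{w\in\partial\varphi(x):\langle w,h\rangle>\alpha\}$ contains $v$ and has no point with $\langle w,x-b\rangle=R$. Hence $\Sigma\subseteq\Phi'\cap V$. In particular, $\Sigma$ is bounded.

We claim that $h$ lies in the open convex cone $\bigcup_{s>0}s(\operatorname{int}\operatorname{dom}\varphi-x)$. Otherwise separation gives a nonzero $n\in N_{\operatorname{dom}\varphi}(x)$ with $\langle n,h\rangle\ge0$. Then $v+\mathbb R_+n\subseteq\Sigma$, which is impossible. After rescaling $(h,\alpha)$, we may thus assume that $x+h\in\operatorname{int}\operatorname{dom}\varphi$.

Let $t_j:=1/j$. Choose $h_j\to h$ with $a_j:=x+t_jh_j\in D$, and take $w_j\in\partial\varphi(a_j)$. Monotonicity gives $\langle w_j,h_j\rangle\ge\langle v,h_j\rangle$. Apply (2) with centre $x+h$ and suitable constants $c',\delta'$. Since $a_j-x-h=-(1-t_j)h_j+(h_j-h)$, we obtain

$$\delta'\|w_j\|\le c'-\varphi(x)-\langle v,h_j\rangle+\|w_j\|\,\|h_j-h\|.$$

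So $(w_j)$ is bounded. Any weak\* cluster point $w$ belongs to $\partial\varphi(x)$ and satisfies $\langle w,h\rangle\ge\langle v,h\rangle>\alpha$. Hence $w\in V$, and $w_j\in V$ for infinitely many $j$. ■

## 3 A Boundary Condition for Robust Duality

We work under the following hypothesis.

**(H)** The function $p$ is lower semicontinuous. Its domain lies in a closed affine subspace $b+X_0$ of finite codimension, and $b$ is an interior point of $\operatorname{dom}p$ relative to $b+X_0$.

No topology or convexity is imposed on $\mathcal U$. We first show that holes occur arbitrarily close to every failure of $(RBSC)$.

**Theorem 4** *Let $X$ be a GDS, let* (H) *hold, and let $M$ be closed. Then the holes are dense in the set $\{x:M(x)\ne\partial p(x)\}$.*

**Proof.** Let $O$ be an open set that meets this set. Call a pair $(x,v)$ *bad* if $x\in O$ and $v\in\partial p(x)\setminus M(x)$. Its rank is the rank of $v$ in $\partial p(x)$.

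*Step 1: some bad pair has finite rank.* Let $(x,v)$ be bad. Fix a finite-dimensional subspace $L_0$ with $x-b\in L_0$ and $X_0+L_0=X$. For each finite-dimensional $L\supseteq L_0$, put

$$\Phi_L:=\partial p(x)\cap(v+L^\perp).$$

By (H), $p\le c$ on $b+\delta B_{X_0}$ for some $c$ and $\delta>0$. Every $w\in\Phi_{L_0}$ therefore satisfies

$$\delta\,\|w|_{X_0}\|\le c-p(x)+\langle v,x-b\rangle,\qquad w|_{L_0}=v|_{L_0}.$$

So $\Phi_{L_0}$ is bounded, and each $\Phi_L\subseteq\Phi_{L_0}$ is nonempty, convex and weak\*-compact.

By the Krein–Milman theorem, $\Phi_L$ has an extreme point $v_L$. By Lemma 2(a), it has finite rank in $\partial p(x)$. The net $(v_L)$ is bounded and converges weak\* to $v$. As $M$ is closed, some pair $(x,v_L)$ is bad.

*Step 2: a marginal function.* Now let $(x,v)$ be a bad pair of least rank $k$, and put $E:=E(v,\partial p(x))$. Choose a $k$-dimensional subspace $L\subseteq X$ with $E\cap L^\perp=\{0\}$.

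Since $\partial p(x)+X_0^\perp=\partial p(x)$, we have $X_0^\perp\subseteq E$. Hence $X_0^\perp\cap L^\perp=\{0\}$, and the closed subspace $X_0+L$ equals $X$. By the open mapping theorem, $\operatorname{dom}p+L$ has nonempty interior.

Give $L$ an inner product $(\cdot\mid\cdot)$ with norm $|\cdot|$, and define

$$\varphi(a):=\inf_{l\in L}\Big\{p(a-l)+\langle v,l\rangle+\tfrac12|l|^2\Big\}.$$

The expression in braces is at least $p(x)+\langle v,a-x\rangle+\frac12|l|^2$. As $L$ is finite-dimensional, the infimum is attained and $\varphi$ is proper, convex and lower semicontinuous. Its domain is $\operatorname{dom}p+L$.

Let $a\in\operatorname{dom}\varphi$, and let $l$ attain the infimum. The subdifferential formula for an exact infimal convolution reads

$$\partial\varphi(a)=\{w\in\partial p(a-l):(w-v)|_L=(l\mid\cdot)\}.\tag{4}$$

For $a=x$ the infimum is attained at $l=0$, so $\partial\varphi(x)=\partial p(x)\cap(v+L^\perp)$. By Lemma 2(a), $v$ is an extreme point of this set.

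*Step 3: a nearby hole.* Since $X$ is a GDS, the points of Gâteaux differentiability of $\varphi$ are dense in $\operatorname{int}\operatorname{dom}\varphi$. Lemma 3 gives a net $a_i\to x$ with $\partial\varphi(a_i)=\{w_i\}$, where $(w_i)$ is bounded and converges weak\* to $v$.

Let $l_i$ attain the infimum at $a_i$, and put $x_i:=a_i-l_i$. By (4), $l_i\to0$, so $x_i\to x$. Formula (4) also gives

$$\partial p(x_i)\cap(w_i+L^\perp)=\{w_i\}.$$

Because $M$ is closed and $v\notin M(x)$, some pair $(x_i,w_i)$ is bad. Its rank is at least $k$, by the choice of $k$. Lemma 2(b) now yields $\dim\partial p(x_i)=k$.

Every point of $\operatorname{rbd}\partial p(x_i)$ has rank less than $k$, and so belongs to $M(x_i)$, again by the choice of $k$. Since $w_i\notin M(x_i)$, the point $x_i\in O$ is a hole. ■

We can now state the main result. The equivalence of (i) and (ii) is [5, Theorem 3]; conditions (iii) and (v) are the new ones.

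**Theorem 5** *Let $X$ be a GDS and let* (H) *hold. The following statements are equivalent:*

(i) *$(RBSC)$ holds.*

(ii) *Robust duality holds at every $v$ for which $(RP_v)$ has a minimizer.*

(iii) *$M$ is closed and there is no hole.*

*The following two statements are also equivalent to each other:*

(iv) *Robust duality holds at every $v\in X^*$.*

(v) *$\mathcal K$ is weak\*-closed and there is no hole.*

**Proof.** "(i) ⇔ (ii)." A point $x$ solves $(RP_v)$ exactly when $v\in\partial p(x)$, and then $p^*(v)=\langle v,x\rangle-p(x)$. Apply Proposition 1(a) and (b).

"(i) ⇔ (iii)." If $M=\partial p$, then $M$ is closed and there is no hole. The converse is Theorem 4.

"(iv) ⇒ (v)." By Proposition 1(a), $\mathcal K=\operatorname{epi}p^*$, which is weak\*-closed. Moreover, (ii) holds, so there is no hole.

"(v) ⇒ (iv)." Proposition 1(c) gives (iii), and hence (i). We finish with an argument of Brøndsted–Rockafellar type. Let $p^*(v)<+\infty$ and $\eta>0$. The function $p-v+\eta\|\cdot\|$ is lower semicontinuous and bounded below. Ekeland's principle and the sum rule give $x\in\operatorname{dom}p$, $w\in\partial p(x)$ and $n,e\in B_{X^*}$ with

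$$w=v-\eta n-\eta e,\qquad\langle n,x\rangle=\|x\|.$$

Then $\|w-v\|\le2\eta$ and $\langle w-v,x\rangle\le0$, so

$$\langle w,x\rangle-p(x)\le\langle v,x\rangle-p(x)\le p^*(v).$$

Since $w\in M(x)$, Proposition 1 shows that $(w,p^*(v))\in\mathcal K$. Letting $\eta\downarrow0$ gives $(v,p^*(v))\in\mathcal K$. ■

Holes are much easier to exclude than arbitrary failures of $(RBSC)$, as the next result shows.

**Proposition 6** *Suppose that $\operatorname{int}\operatorname{dom}p\ne\emptyset$, and let $x$ be a hole.*

(a) *No nonzero $e\in N_{\operatorname{dom}p}(x)$ satisfies $M(x)+\mathbb R_+e\subseteq M(x)$.*

(b) *The point $x$ lies in $\operatorname{bd}A\cap\operatorname{int}(S\cap\operatorname{dom}f)$.*

(c) *If $\mathcal U$ has $N$ elements and every $\mathcal K_u$ is weak\*-closed, then $\dim\partial p(x)\le N$.*

**Proof.** Put $F:=\partial p(x)$, and fix $w\in F\setminus M(x)$ and $b\in\operatorname{int}\operatorname{dom}p$.

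(a) Suppose that such an $e$ exists. It is a recession direction of $F$, so the half-line $w-\mathbb R_+e$ lies in the affine hull of $F$. We have $\langle e,b-x\rangle<0$, whereas $\langle\cdot,b-x\rangle$ is bounded above on $F$. The half-line therefore leaves $F$, and $w-se\in\operatorname{rbd}F\subseteq M(x)$ for some $s\ge0$. This gives $w\in M(x)$, a contradiction.

(b) If $x\in\operatorname{int}A$, then $\partial p(x)=\partial(f+\delta_S)(x)\subseteq M(x)$, so $x$ is not a hole. If $x$ is a boundary point of $S\cap\operatorname{dom}f$, this set has a nonzero normal $e$ at $x$. Inequality (1) remains true when $v$ is replaced by $v+se$ with $s\ge0$. This contradicts (a).

(c) Each $\mathcal K_u$ is convex. By Proposition 1(b), $M(x)$ is then a union of $N$ weak\*-closed convex sets $M_u$, none of which contains $w$. Choose $h_u\in X$ with $\langle w'-w,h_u\rangle<0$ for all $w'\in M_u$.

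If $\dim F>N$, the affine hull of $F$ contains a line through $w$ on which all the functions $\langle\cdot-w,h_u\rangle$ vanish. This line misses $M(x)$, hence misses $\operatorname{rbd}F$, and so lies in $F$. Its direction must then annihilate $\operatorname{dom}p-x$. This is impossible, because $\operatorname{dom}p$ has interior points. ■

**Corollary 7** *Let $X$ be a GDS, and let $p$ be lower semicontinuous with $\operatorname{int}\operatorname{dom}p\neq\emptyset$. Suppose that $\mathcal U$ has $N$ elements and every $\mathcal K_u$ is weak\*-closed. Then robust duality holds at every $v\in X^*$ if and only if $M(x)=\partial p(x)$ at all points*

$$x\in\operatorname{bd}A\cap\operatorname{int}(S\cap\operatorname{dom}f)\quad\text{with}\quad\dim\partial p(x)\le N.$$

**Proof.** The finite union $\mathcal K$ is weak\*-closed. Combine Theorem 5 with Proposition 6. ■

The assumption on the space in Theorem 5 is the weakest possible among Banach spaces.

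**Theorem 8** *Let $X$ be a Banach space that is not a GDS. Then there is a problem on $X$ with two scenarios for which* (H), (iii) *and* (v) *hold, while* (i), (ii) *and* (iv) *fail.*

**Proof.** The space $X$ is infinite-dimensional, so we may write $X=Z\times\mathbb R^2$. By Fabian's theorem, $Z$ is not a GDS. Hence there are a closed ball $B\subseteq Z$ and a convex function $\varphi$, continuous on an open convex set containing $B$, that is Gâteaux differentiable at no point of $B$.

Let $q$ equal $\varphi$ on $B$ and $+\infty$ elsewhere. For $z\in B$, the set $\partial q(z)$ is nonempty, is not a singleton, and contains no line. Take

$$S=X,\quad C=\mathbb R_+,\quad f(z,s,t)=q(z),\quad g_u(z,s,t)=us-t\quad(u=\pm1).$$

Then $p$ is lower semicontinuous and its domain has interior points. With $\Gamma:=\mathbb R_+(1,-1)\cup\mathbb R_+(-1,-1)$, we have

$$\mathcal K=\{(z^*,n,r):q^*(z^*)\le r,\ n\in\Gamma\}.$$

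This set is weak\*-closed, so $M$ is closed.

The sets $M(z,s,t)$ and $\partial p(z,s,t)$ agree unless $z\in B$ and $s=t=0$. At such points,

$$M(z,0,0)=\partial q(z)\times\Gamma\ \ne\ \partial q(z)\times\operatorname{co}\Gamma=\partial p(z,0,0).$$

So (i) fails. By Proposition 1, so do (ii) and (iv).

None of these points is a hole. Indeed, if $\partial q(z)$ is finite-dimensional, it has a relative boundary point $z^*$, because it is not an affine set. Then $(z^*,0,-1)$ lies in $\operatorname{rbd}\partial p(z,0,0)$ but not in $M(z,0,0)$. ■

**Remark 1** Three further examples, all with $f=0$ and $S=X$, show that other parts of the statements cannot be relaxed.

*Finite codimension is needed.* In $\ell^2$, take the scalar scenarios $\pm x_j\le0$ for $j\in\mathbb N$. Then $A=\{0\}$ and $\partial p(0)=\ell^2$, so there is no hole. The set $M(0)$ is the union of the coordinate axes, and $\mathcal K=M(0)\times\mathbb R_+$ is weakly closed. Nevertheless, $(RBSC)$ fails.

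*Closedness is needed.* In $\mathbb R^2$, take the scenarios $-x_1\le0$ and $2ux_1-u^2-x_2\le0$ for $u>0$. Then $A=\{x:x_1\ge0,\ x_2\ge x_1^2\}$, and $M(x)=\partial p(x)$ except at the origin. There $\partial p(0)=-\mathbb R^2_+$ and $M(0)=\mathbb R_+(-1,0)$. So $(RBSC)$ fails, although there is no hole.

*The bound $N$ is sharp.* For $N\ge2$, take $X=Y=\mathbb R^N$ and $C=\mathbb R^N_+$. For $u=1,\dots,N$, let $g_u(x)$ be $x$ with its $u$-th coordinate replaced by zero. Each $\mathcal K_u$ is polyhedral, and $A=-\mathbb R^N_+$. The equality $M(x)=\partial p(x)$ fails only at the origin, where $\partial p(0)=\mathbb R^N_+$ and $M(0)$ is its boundary.

## 4 Best Approximation under Nonconvex Data Uncertainty

Let $H:=L^2[0,1]$, let $\mathcal U_1,\dots,\mathcal U_m\subseteq H\times\mathbb R$ be nonempty, and put

$$A:=\{x\in H:\langle a,x\rangle\le\beta\ \ \forall(a,\beta)\in\mathcal U_i,\ i=1,\dots,m\}.$$

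This is the model of Section 1 with $S=H$, $C=\mathbb R^m_+$, $\mathcal U=\prod_i\mathcal U_i$ and $g_u(x)=(\langle a_i,x\rangle-\beta_i)_{i=1}^m$. In [5, Theorem 6], robust duality is derived for convex compact sets $\mathcal U_i$ under strict feasibility. We remove convexity and obtain an exact criterion.

For $x\in A$, define the active vectors, the active indices and the multiplier cone by

$$W_i(x):=\{a:(a,\langle a,x\rangle)\in\mathcal U_i\},\qquad I(x):=\{i:W_i(x)\ne\emptyset\},\qquad K(x):=\sum_{i\in I(x)}\mathbb R_+W_i(x),$$

with $K(x):=\{0\}$ if $I(x)=\emptyset$.

**Theorem 9** *Assume that the sets $\mathcal U_i$ are weakly compact, and that some $x'\in H$ satisfies $\langle a,x'\rangle<\beta$ for all $(a,\beta)\in\bigcup_i\mathcal U_i$. The following statements are equivalent:*

(i) *For every $z\in H$,*
$$\min_{x\in A}\tfrac12\|x-z\|^2=\max_{(a_i,\beta_i)\in\mathcal U_i,\ \lambda_i\ge0}\Big\{-\tfrac12\Big\|\sum_{i=1}^m\lambda_ia_i\Big\|^2+\sum_{i=1}^m\lambda_i(\langle a_i,z\rangle-\beta_i)\Big\}.$$

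(ii) *For every continuous convex $f:H\to\mathbb R$, robust duality holds at every $v$.*

(iii) *Whenever $x\in A$ and the cone $K(x)$ is finite-dimensional and contains $\operatorname{rbd}\operatorname{co}K(x)$, it is convex.*

*These statements hold if, at every $x\in A$ with $I(x)\ne\emptyset$ and $K(x)$ finite-dimensional, at least one of the cones $\mathbb R_+W_i(x)$, $i\in I(x)$, is convex.*

**Proof.** By weak compactness, the sets $\mathcal U_i$ are bounded, and $\langle a,x'\rangle-\beta\le-\eta$ on them for some $\eta>0$. Hence $x'\in\operatorname{int}A$, and (H) holds for every continuous convex $f$. For such an $f$, the sum rule gives

$$M(x)=\partial f(x)+K(x),\qquad\partial p(x)=\partial f(x)+N_A(x)\qquad(x\in A).\tag{5}$$

The set $\mathcal K$ is weakly closed. To see this, let $(v_j,r_j)$ be a net in $\mathcal K$ converging weakly to $(v,r)$, and choose multipliers and data with

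$$f+\sum_i\lambda_i^j(\langle a_i^j,\cdot\rangle-\beta_i^j)\ge\langle v_j,\cdot\rangle-r_j.$$

Evaluation at $x'$ gives $\eta\sum_i\lambda_i^j\le f(x')-\langle v_j,x'\rangle+r_j$, so the multipliers are eventually bounded. Along a subnet, the multipliers converge and the data converge weakly. The inequality passes to the limit pointwise, so $(v,r)\in\mathcal K$.

"(ii) ⇒ (i)." Take $f=\frac12\|\cdot-z\|^2$. It attains its minimum on $A$, and computing the inner infimum in $(ODP_0)$ gives the stated formula.

"(i) ⇒ (iii)." Statement (i) says that robust duality holds at every $v$ for $f=\frac12\|\cdot\|^2$. By Theorem 5 and (5), $x+K(x)=x+N_A(x)$ for all $x\in A$. So every $K(x)$ is convex.

"(iii) ⇒ (ii)." Suppose that $x$ is a hole for $f=0$. Then $x\in\operatorname{bd}A$. The function $\max_i\max_{(a,\beta)\in\mathcal U_i}(\langle a,\cdot\rangle-\beta)$ is continuous, so it vanishes at $x$, and $I(x)\ne\emptyset$. Every active vector $a$ is nonzero, because $\langle a,x-x'\rangle\ge\eta$.

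Thus $K(x)$ is a nonzero proper subcone of the pointed cone $N_A(x)$, which forces $\dim N_A(x)\ge2$. A closed pointed convex cone of finite dimension at least two is the convex hull of its relative boundary. Hence $\operatorname{co}K(x)=N_A(x)\ne K(x)$, contrary to (iii).

So there is no hole for $f=0$, and Theorem 5 gives $K(x)=N_A(x)$ on $A$. By (5), there is no hole for any continuous convex $f$. A second application of Theorem 5 yields (ii).

Finally, assume the last condition of the theorem, and let $x$ be a hole for $f=0$. As above, $I(x)\ne\emptyset$, and $K(x)$ is finite-dimensional. Choose $i\in I(x)$ with $\mathbb R_+W_i(x)$ convex, and take $a\in W_i(x)$. Then $a$ is a nonzero element of $N_A(x)$, and $K(x)+\mathbb R_+a\subseteq K(x)$. This contradicts Proposition 6(a). So there is no hole for $f=0$, and (ii) follows as before. ■

When the sets $\mathcal U_i$ are convex, every $W_i(x)$ is convex, and we recover the duality statement of [5, Section 4]. In general, one well-behaved active constraint at each boundary point is enough.

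For example, let $e_1,e_2\in H$ be orthonormal and let $\mathcal U_1=\{(e_1-e_2,0),(-e_1-e_2,0)\}$. With this constraint alone, (iii) fails at the origin. Now add the certain constraint $\mathcal U_2=\{(-e_2,0)\}$. It leaves $A$ unchanged, and it is active wherever $W_1(x)$ has two elements. By Theorem 9, robust duality then holds for every continuous convex objective.

## References

[1] E. Asplund (1963): *A k-extreme point is the limit of k-exposed points*, Israel Journal of Mathematics 1, 161–162.

[2] A. Beck, A. Ben-Tal (2009): *Duality in robust optimization: primal worst equals dual best*, Operations Research Letters 37, 1–6.

[3] J.M. Borwein, L. Yao (2012): *Structure theory for maximally monotone operators with points of continuity*, arXiv:1203.1101.

[4] R.I. Boţ, S.-M. Grad, G. Wanka (2008): *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications 337, 1315–1325.

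[5] R.I. Boţ, V. Jeyakumar, G.Y. Li (2013): *Robust duality in parametric convex optimization*, Set-Valued and Variational Analysis 21, 177–189.

[6] G. Choquet (1969): *Lectures on Analysis*, Vol. II, Benjamin, New York.

[7] N. Dinh, M.A. Goberna, M.A. López, M. Volle (2018): *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, arXiv:1803.04673.

[8] N. Dinh, D.H. Long, J.-C. Yao (2019): *Duality for robust linear infinite programming problems revisited*, arXiv:1910.10829.

[9] N. Dinh, T.H. Mo, G. Vallet, M. Volle (2017): *A unified approach to robust Farkas-type results with applications to robust optimization problems*, SIAM Journal on Optimization 27, 1075–1101.

[10] V. Jeyakumar, G. Li (2010): *Strong duality in robust convex programming: complete characterizations*, SIAM Journal on Optimization 20, 3384–3407.

[11] A. Kosiński (1962): *A theorem on families of acyclic sets and its applications*, Pacific Journal of Mathematics 12, 317–325.

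[12] L. Montejano, E. Shchepin (2002): *Topological tomography in convexity*, Bulletin of the London Mathematical Society 34, 353–358.

[13] R.R. Phelps (1993): *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin.

[14] R.T. Rockafellar (1970): *Convex Analysis*, Princeton University Press, Princeton.
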